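\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ill}{\texttt{ill}_{\max}}
\newcommand{\trans}{\texttt{trans-ill}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Finite-Sample Bound for Off-Policy Evaluation in Confounded POMDPs under Kernel Models}
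\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miao, Qi and Zhang (2022) gave a finite-sample bound for off-policy evaluation (OPE) in confounded partially observable Markov decision processes (POMDPs), with $V$-bridge functions fitted by a sequence of kernel min-max problems. We give a short proof for the same estimator. Their localized analysis of product function classes is replaced by one variance computation in a Hilbert space, and the only external input is Talagrand's inequality. The argument also lowers the horizon factor from $T^{7/2}$ to $T^3$, allows the factor $\log n$ to be removed, and needs eigenvalue decay for only one of the three kernels. One definition in the original statement has to be corrected: the behavior probability in the policy ratio must be conditioned on the reward proxy or the hidden state, as well as on the observed state. We show by an example that the bound is otherwise false.
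\end{abstract}

\section{Introduction}

Logged decisions often depend on information that was never recorded. The data then follow a confounded POMDP, and regression on the observed state does not recover the value of a new policy. When suitable proxies of the hidden state are available, the value function can be replaced by a \emph{$V$-bridge} function of observed variables. Each step of the Bellman recursion then becomes a non-parametric instrumental variable (NPIV) problem.

\citet{mqz}, henceforth MQZ, solve these problems backwards in time by min-max estimation in reproducing kernel Hilbert spaces (RKHSs). Their main result, Theorem 6.3, states that for $n$ episodes of length $T$, with probability at least $1-\zeta$,
\begin{equation}\label{eq:mqz}
\Err\triangleq\max\big\{\norm{v_1^\pi-\hat v_1^\pi}_2,\ |\mV(\pi)-\hat\mV(\pi)|\big\}
\lesssim \ill\times\trans\times T^{7/2}\sqrt{\log(c_1T/\zeta)}\;n^{-r}\log n .
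\end{equation}
Here $v_1^\pi$ is the first $V$-bridge, $\mV(\pi)$ is the policy value, and $\ill$ and $\trans$ measure ill-posedness. The exponent $r=1/(2+\max\{1/\alpha_\mH,1/\alpha_\mG,1/\alpha_\mF\})$ is set by the eigenvalue decay of three kernels.

The main obstacle is that the response at step $t$ is built from the fit at step $t+1$, which used the same episodes. One therefore needs to control the empirical means of products $uf$, uniformly over residuals $u$ and test functions $f$. MQZ apply three localized uniform laws to the min-max objective and a fourth to the policy value. They then bound the critical radii of two product classes through tensor-product spectra, Weyl's inequality and the asymptotics of \citet{krieg}.

This paper makes three contributions. First, we observe that \emph{only the test function needs to be localized}. The empirical mean of $uf$ is bilinear, so its deviation is controlled for all $u$ and $f$ at once by the norm of one average of i.i.d.\ rank-one tensors. The variance of that average is computed in one line, and the rest of the one-step analysis is a short deterministic argument. Second, this proof gives a sharper bound under weaker assumptions (Theorem \ref{thm:main}). Third, we correct the policy ratio $\norm{\pi_t/\pi_t^b}_\infty$ that enters $\ill$. MQZ define $\pi_t^b$ by conditioning on the observed state alone, and with that definition \eqref{eq:mqz} is false. We prove it with $\pi_t^b$ conditioned also on the reward proxy, or taken to be the actual behavior policy (Proposition \ref{prop:ratio}).

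\section{Related Work}

Identification by bridge functions goes back to \citet{mgt} and was developed for POMDPs by \citet{bk} and \citet{shi}, among others. From MQZ we take the model, the estimator and the measures of ill-posedness. The identification argument, the error decomposition and the plan of tracking the RKHS norm of the fits by induction are also theirs. We reprove what we need of these.

The one-step estimator, and its analysis by comparing the objective at the fit and at the exact solution, are due to \citet{dikkala}. Their rates involve the critical radius of a product class. Critical radii remain the usual tool in later work, such as \citet{meza}, \citet{hong} and \citet{yao}. \citet{olivas} study a single kernel min-max problem under source conditions.

Whitening by a regularized covariance operator is standard for kernel ridge regression \citep{cdv}. For conditional mean embeddings it gives rates that need no eigenvalue decay of the output kernel \citep{li}, and this is the idea that we carry over to the sequential min-max problem. Operator methods for kernel instrumental variable regression with an observed response appear in \citet{singh}, \citet{meunier} and \citet{lob}. Without confounding, \citet[Proposition H.3]{lin} control the error and the norm of kernel fitted-$Q$ iterates on one event, using covering numbers of the class of responses. We know of no earlier proof of \eqref{eq:mqz} that avoids localizing product classes.

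\section{Preliminaries and Notations}

An episode is a sequence $(S_t,U_t,W_t,Z_t,A_t,R_t)_{t=1}^T$. The pair $(S_t,U_t)$ is the state of a Markov decision process with discrete actions $A_t$ and rewards $|R_t|\le1$. The component $U_t$ is hidden, and $W_t$ and $Z_t$ are the reward proxy and the action proxy. We observe $n\ge2$ i.i.d.\ episodes generated by a behavior policy $\tilde\pi_t^b(a\mid U_t,S_t)$. The goal is to estimate $\mV(\pi)=\EE^\pi\sum_tR_t$ for a target policy $\pi_t(a\mid S_t)$.

\emph{Notations}: Fix $\zeta\in(0,1)$ and put
\[
m_t=T-t+1,\qquad \ell=\log(2T/\zeta),\qquad X_t=(W_t,S_t,A_t),\qquad I_t=(Z_t,S_t,A_t).
\]
Write $\proj_tu=\EE[u\mid I_t]$ and $(\pi_th)(w,s)=\sum_a\pi_t(a\mid s)h(w,s,a)$. The sample mean is $\EE_n$, and $\norm{\cdot}_2$ and $\norm{\cdot}_n$ are the population and sample $\mL^2$ norms. Population expectations of fitted functions are taken over a fresh episode. Constants in $\lesssim$ and $\asymp$ depend only on the constants in Assumption \ref{ass:tech} and in the tuning rule \eqref{eq:tune}, and never on $n$, $T$, $t$ or $\zeta$.

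\section{Identification Results}

\begin{assumption}\label{ass:proxy}
For each $t$:
\begin{enumerate}
\item[(1)] Given $(U_t,S_t)$, the proxy $W_t$ is independent of $(Z_t,A_t)$, and also of $(U_{t-1},S_{t-1},A_{t-1})$.
\item[(2)] Given $(U_t,S_t,A_t)$, the proxy $Z_t$ is independent of $R_t$, and also of $(W_{t+1},S_{t+1})$.
\item[(3)] If $k$ is bounded and $\proj_tk(U_t,S_t,A_t)=0$, then $k(U_t,S_t,a)=0$ a.s.\ for every $a$.
\end{enumerate}
\end{assumption}

These are standing conditions in MQZ. Parts (1) and (2) are read off their Figure 1, and (3) is the completeness in their Assumption 6(a). Starting from $v_{T+1}^\pi=0$, the bridges solve
\begin{equation}\label{eq:bridge}
\proj_t\{q_t^\pi(X_t)-R_t-v_{t+1}^\pi(W_{t+1},S_{t+1})\}=0,\qquad v_t^\pi=\pi_tq_t^\pi .
\end{equation}
They exist and are bounded under Assumption \ref{ass:tech} below.

As in Section 3 of MQZ, $\EE^{\pi_t}$ is the expectation when $A_t$ is drawn from $\pi_t$. For a bounded response $Y=cR_t+g(W_{t+1},S_{t+1})$ with $c$ constant, this means
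\[
\EE^{\pi_t}[Y\mid U_t,S_t]=\textstyle\sum_a\pi_t(a\mid S_t)\,\EE[Y\mid U_t,S_t,A_t=a],
\]
and $\EE^{\pi_t}[Y\mid Z_t,S_t]$ is the conditional mean of this variable given $(Z_t,S_t)$.\footnote{A display in Appendix C.2 of MQZ passes through $\sum_a\pi_t(a\mid S_t)\EE[Y\mid Z_t,S_t,A_t=a]$. Under confounding that is a different quantity, and we do not use it.}

\begin{proposition}[Identification]\label{prop:id}
Under Assumption \ref{ass:proxy}, if $Y$ is as above, $h(X_t)$ is bounded and $\proj_t(h-Y)=0$, then
\begin{equation}\label{eq:id}
\EE[\pi_th\mid U_t,Z_t,S_t]=\EE^{\pi_t}[Y\mid U_t,S_t].
\end{equation}
In particular, bounded solutions of \eqref{eq:bridge} satisfy $\mV(\pi)=\EE v_1^\pi$.
\end{proposition}

\section{Estimation}

Let $\mH^{(t)}$ and $\mF^{(t)}$ be separable RKHSs of measurable functions of $X_t$ and of $I_t$, with bounded kernels. We rescale their norms so that $\norm{h}_\infty\le\norm{h}_\mH$ and $\norm{f}_\infty\le\norm{f}_\mF$. This sets the constants $B$ and $M$ of MQZ to one. Put $\mH^{(T+1)}=\{0\}$, and for $h\in\mH^{(t+1)}$ define the scaled response
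\[
Y_t(h)=\{R_t+m_{t+1}(\pi_{t+1}h)(W_{t+1},S_{t+1})\}/m_t .
\]
The estimator of MQZ starts from $\hat h_{T+1}=0$ and computes, for $t=T,\dots,1$,
\begin{equation}\label{eq:est}
\hat h_t=\argmin_{h\in\mH^{(t)}}\Big[\sup_{f\in\mF^{(t)}}\Big\{\EE_n[(h-Y_t(\hat h_{t+1}))f]-\lambda_t\big(\norm{f}_\mF^2+\delta_t^{-2}\norm{f}_n^2\big)\Big\}+\lambda_t\mu\norm{h}_\mH^2\Big].
\end{equation}
It returns $\hat v_t^\pi=m_t\pi_t\hat h_t$ and $\hat\mV(\pi)=\EE_n\hat v_1^\pi$.

\section{Theoretical Results}

\textbf{1. Technical preliminaries.}
Let $\mG^{(t)}$ be any linear space of square-integrable functions of $(W_t,S_t)$ that contains $\pi_t\mH^{(t)}$. Let $\bar\tau_1$, $\tau_t$, $\omega_t$ and $C_t$ be the smallest numbers in $[1,\infty]$ such that
\begin{align*}
\norm{g}_2&\le\bar\tau_1\norm{\EE[g\mid Z_1,S_1]}_2, && g\in\mG^{(1)},\\
\norm{h}_2\le\tau_t\norm{\proj_th}_2,\qquad \norm{\pi_th}_2&\le\omega_t\norm{h}_2, && h\in\mH^{(t)},\\
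\norm{\EE^{\pi_{t-1}}[g\mid Z_{t-1},S_{t-1}]}_2&\le C_t\norm{\EE[g\mid Z_t,S_t]}_2, && g\in\mG^{(t)},\ t\ge2 .
\end{align*}
MQZ also state local versions, restricted to small $g$ and $h$. These have the same values because the inequalities are homogeneous. Put
\[
\ill=\bar\tau_1\max_t\tau_t\omega_t ,
\]
and let $\trans$ be any upper bound on $\max_t\prod_{s=2}^tC_s$. We assume that both are finite, since \eqref{eq:mqz} is otherwise empty.

Assumption 2 of MQZ says that $C_s\le1+a_ts^{-\alpha_t}$ for $2\le s\le t$. Since $1+x\le e^x$, their choice $\trans=\max_t\exp(a_t\sum_{s\ge1}s^{-\alpha_t})$ is allowed. In $\ill$ they write $\norm{\pi_t/\pi_t^b}_\infty$ in place of $\omega_t$, and Proposition \ref{prop:ratio} compares the two.

\medskip
\noindent\textbf{2. Results.}

\begin{assumption}\label{ass:tech}
There are constants $M_\mH,L,a>0$ and $\alpha_\mF>1/2$ such that, for each $t$:
\begin{enumerate}
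\item[(1)] Equation \eqref{eq:bridge} has a solution $q_t^\pi\in\mH^{(t)}$. For each $h\in\mH^{(t+1)}$ with $\norm{h}_\mH^2\le m_tM_\mH$, there is $h^*\in\mH^{(t)}$ with $\proj_t(h^*-Y_t(h))=0$ and $\norm{h^*}_\mH^2\le m_tM_\mH$.
\item[(2)] For each $h\in\mH^{(t)}$ there is $f\in\mF^{(t)}$ with $\norm{f}_\mF\le L\norm{h}_\mH$ and $\norm{f-\proj_th}_2\le\delta_t\norm{h}_\mH$.
\item[(3)] Under the law of $I_t$, the $j$th eigenvalue of the kernel of $\mF^{(t)}$ is at most $aj^{-2\alpha_\mF}$.
\end{enumerate}
\end{assumption}

The hypotheses of MQZ imply this assumption. Parts (1), (2) and (4) of their Assumption 1 give our (1), with $\norm{h^*}_\mH\le\norm{h}_\mH$ for $t<T$. Their part (5) has approximation error at most $\delta_t$, and applying it to $h/\norm{h}_\mH$ gives our (2). Our (3) is one of their three decay conditions.

We call the functions $h^*-Y_t(h)$ in (1) the \emph{residuals} at step $t$. Let $b_t$ be the smallest number in $[1,\infty)$ that bounds all of them in absolute value. Note that $b_t\le1+2\sqrt{m_tM_\mH}$. With $r_\mF=\alpha_\mF/(2\alpha_\mF+1)$, the tuning rule is
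\begin{equation}\label{eq:tune}
\delta_t\gtrsim(m_t/n)^{r_\mF}+b_t\sqrt{\ell/n},\qquad \lambda_t\asymp\delta_t^2,\qquad \mu\text{ a sufficiently large constant}.
\end{equation}

\begin{theorem}[Error decomposition]\label{thm:dec}
Suppose that Assumption \ref{ass:proxy} holds. For each $t$, suppose that $q_t^\pi\in\mH^{(t)}$ and that $h_t^*\in\mH^{(t)}$ solves $\proj_t(h_t^*-Y_t(\hat h_{t+1}))=0$. Then
\[
\norm{v_1^\pi-\hat v_1^\pi}_2\le\ill\times\trans\times\textstyle\sum_{t=1}^Tm_t\norm{\proj_t(\hat h_t-h_t^*)}_2 .
\]
\end{theorem}

\begin{theorem}[One-step projected error]\label{thm:one}
Under Assumption \ref{ass:tech} and \eqref{eq:tune}, with probability at least $1-Te^{-\ell}$, such functions $h_t^*$ exist and, for all $t$,
\[
\norm{\hat h_t}_\mH^2\le(m_t+1)M_\mH,\qquad \norm{\proj_t(\hat h_t-h_t^*)}_2\lesssim\sqrt{m_t}\,\delta_t .
\]
\end{theorem}

\begin{theorem}[Main result]\label{thm:main}
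Under Assumptions \ref{ass:proxy} and \ref{ass:tech} and the rule \eqref{eq:tune}, with probability at least $1-\zeta$,
\begin{equation}\label{eq:main}
\Err\lesssim\ill\times\trans\times\textstyle\sum_{t=1}^Tm_t^{3/2}\delta_t .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If also $\delta_t\lesssim\sqrt{m_t\ell}\,n^{-r}\log n$, then \eqref{eq:mqz} holds with $T^3$ in place of $T^{7/2}$. The choice $\delta_t\asymp\sqrt{m_t\ell}\,n^{-r}\log n$ always satisfies \eqref{eq:tune}.
\item[(b)] The choice $\delta_t\asymp\sqrt{m_t}\,(n^{-r_\mF}+\sqrt{\ell/n})$ always satisfies \eqref{eq:tune}, and gives
\[
\Err\lesssim\ill\times\trans\times T^3\big(n^{-r_\mF}+\sqrt{\ell/n}\big).
\]
\end{enumerate}
\end{theorem}

Appendices \ref{app:proofs} and \ref{app:lemmas} contain the whole proof.

\emph{The tuning of MQZ.} They take $\delta_t=\bar\delta_t+c_0\sqrt{\ell/n}$, where $\bar\delta_t$ is an upper bound on three critical radii. They obtain \eqref{eq:mqz} from the value $\bar\delta_t\asymp\sqrt{m_t}\,n^{-r}\log n$. Their proof assumes that scaled responses and solutions are bounded by one (their Appendix D.2). Then $b_t\le2$, so this tuning falls under (a). The factor $b_t$ in \eqref{eq:tune} lets us dispense with that boundedness assumption. Appendix \ref{app:more} shows that \eqref{eq:mqz} also holds if \eqref{eq:est} is restricted to bounded functions, or if $\bar\delta_t$ is lowered as far as the exact critical radii.

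\emph{The policy ratio.} Appendix C.2 of MQZ uses the inequality $\omega_t\le\norm{\pi_t/\pi_t^b}_\infty$. Whenever it holds, Theorem \ref{thm:main} gives their bound with their constant $\ill$. Its validity depends on the meaning of $\pi_t^b$.

\begin{proposition}\label{prop:ratio}
(i) Under Assumption \ref{ass:proxy}, if $\pi_t^b$ is the conditional law of $A_t$ given $(W_t,S_t)$, or given $(U_t,S_t)$, then $\omega_t\le\omega_t^2\le\norm{\pi_t/\pi_t^b}_\infty$.

(ii) Let $\pi_t^b$ be the conditional law of $A_t$ given $S_t$ alone, as in Assumption 1(6) of MQZ, and let $\norm{\pi_t/\pi_t^b}_\infty$ replace $\omega_t$ in $\ill$. Then there is a fixed model satisfying their hypotheses in which both bounds in \eqref{eq:mqz} fail, for every tuning.
\end{proposition}

\section{Discussion}

For kernel models, uniformity over the fitted response costs only a factor of its RKHS norm. This is why the spectra of $\mH^{(t)}$ and $\mG^{(t)}$ do not appear in Theorem \ref{thm:main}(b). The argument relies on Hilbert space structure, so it does not replace the separate results of MQZ for VC-subgraph classes. Like \eqref{eq:mqz}, our main bound is informative only when the measures of ill-posedness are finite, although Theorem \ref{thm:one} needs no such condition. We do not know whether the factor $T^3$ is optimal.

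\appendix

\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:id}}

Let $k=\EE[h-Y\mid U_t,S_t,A_t]$. By Assumption \ref{ass:proxy}(1)--(2), conditioning also on $Z_t$ does not change $k$. Hence $\proj_tk=\proj_t(h-Y)=0$, and $k$ vanishes by (3). Using (1) again, for every $a$,
\[
\EE[h(W_t,S_t,a)\mid U_t,Z_t,S_t]=\EE[h\mid U_t,S_t,A_t=a]=\EE[Y\mid U_t,S_t,A_t=a].
\]
Averaging over $a\sim\pi_t(\cdot\mid S_t)$ gives \eqref{eq:id}.

Now put $V_t=\EE[v_t^\pi\mid U_t,S_t]$. By \eqref{eq:bridge}, \eqref{eq:id} and part (1) at time $t+1$, we have $V_t=\EE^{\pi_t}[R_t+V_{t+1}\mid U_t,S_t]$, with $V_{T+1}=0$. This is the Bellman recursion for $\pi$, so $\mV(\pi)=\EE V_1=\EE v_1^\pi$. \qed

\subsection{Proof of Theorem \ref{thm:dec}}

Let $e_t=\hat v_t^\pi-v_t^\pi\in\mG^{(t)}$ and $x_t=\norm{\EE[e_t\mid Z_t,S_t]}_2$. Then
\[
e_t=m_t\pi_t(\hat h_t-h_t^*)+\pi_t(m_th_t^*-q_t^\pi),\qquad \proj_t(m_th_t^*-q_t^\pi-e_{t+1})=0 .
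\]
By \eqref{eq:id}, the second summand of $e_t$ has conditional mean $\EE^{\pi_t}[e_{t+1}\mid Z_t,S_t]$ given $(Z_t,S_t)$. Therefore
\[
x_t\le\omega_t\tau_tm_t\norm{\proj_t(\hat h_t-h_t^*)}_2+C_{t+1}x_{t+1},
\]
where the last term is absent for $t=T$. Iterate, and use $\norm{e_1}_2\le\bar\tau_1x_1$. \qed

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}

Fix $t$ and drop it from the notation where possible. Define two norms on $\mF$ and a seminorm on bounded functions of an episode:
\[
|f|^2=\norm{f}_2^2+\delta^2\norm{f}_\mF^2,\qquad |f|_n^2=\norm{f}_n^2+\delta^2\norm{f}_\mF^2,\qquad D(u)=\sup_{|f|\le1}\big|(\EE_n-\EE)[uf]\big| .
\]
Let $\mB$ be the non-random class consisting of the residuals and the unit balls of $\mH$ and $\mF$. By Lemma \ref{lem:key} and a union bound, with probability at least $1-Te^{-\ell}$ we have, at every step,
\begin{equation}\label{eq:event}
D(u)\le K\delta\quad\text{for all }u\in\mB,
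\end{equation}
where the constant $K$ does not depend on $\mu$. The rest of the proof is deterministic.

\paragraph{Step 1: the two norms are equivalent.}
Taking $u=f/\norm{f}_\mF$ in \eqref{eq:event} gives $\big||f|_n^2-|f|^2\big|\le K\delta\norm{f}_\mF|f|$. Dividing by $|f|_n+|f|$, we get
\[
\big||f|_n-|f|\big|\le K\delta\norm{f}_\mF\le K\min\{|f|,|f|_n\}.
\]
So each norm is at most $1+K$ times the other.

\paragraph{Step 2: the norm of the fit.}
Assume inductively that $\norm{\hat h_{t+1}}_\mH^2\le m_tM_\mH$, which is trivial for $t=T$. Put $Y=Y_t(\hat h_{t+1})$ and take $h^*=h_t^*$ from Assumption \ref{ass:tech}(1), so that $h^*-Y\in\mB$. With $\kappa=\lambda/\delta^2\asymp1$, the fit $\hat h=\hat h_t$ minimizes $J(h)+\lambda\mu\norm{h}_\mH^2$, where
\[
J(h)=\sup_{f\in\mF}\big\{\EE_n[(h-Y)f]-\kappa|f|_n^2\big\}\ge0 .
\]
Since $\EE[(h^*-Y)f]=0$, \eqref{eq:event} and Step 1 give $\EE_n[(h^*-Y)f]\le K(1+K)\delta|f|_n$. Hence $J(h^*)\le K^2(1+K)^2\delta^2/(4\kappa)$. This is at most $\lambda\mu M_\mH$ once $\mu\ge K^2(1+K)^2/(4\kappa^2M_\mH)$. Comparing $\hat h$ with $h^*$ yields
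\begin{equation}\label{eq:basic}
J(\hat h)+\lambda\mu\norm{\hat h}_\mH^2\le\lambda\mu(m+1)M_\mH .
\end{equation}
This proves the norm bound and closes the induction, because $m_t+1=m_{t-1}$.

\paragraph{Step 3: the projected error.}
Put $\Delta=\hat h-h^*$ and $\varepsilon=\sqrt m\,\delta$. By \eqref{eq:basic}, $J(\hat h)\lesssim\varepsilon^2$ and $\delta\norm{\Delta}_\mH\lesssim\varepsilon$. Let $|f|\le1$. Using $\varepsilon f$ as a test function in $J(\hat h)$ gives
\begin{equation}\label{eq:test}
\EE_n[(\hat h-Y)f]\le J(\hat h)/\varepsilon+\kappa\varepsilon|f|_n^2\lesssim\varepsilon .
\end{equation}
By \eqref{eq:event}, $D(\hat h-Y)\le D(\Delta)+D(h^*-Y)\le K\delta(\norm{\Delta}_\mH+1)\lesssim\varepsilon$. So $\EE[\Delta f]=\EE[(\hat h-Y)f]\lesssim\varepsilon$. By homogeneity, $\EE[\Delta f]\lesssim\varepsilon|f|$ for all $f\in\mF$.

Let $p=\norm{\proj_t\Delta}_2$, and let $f$ be the function given by Assumption \ref{ass:tech}(2) for $\Delta$. Then $\norm{f-\proj_t\Delta}_2\lesssim\varepsilon$ and $|f|\le\norm{f}_2+\delta\norm{f}_\mF\lesssim p+\varepsilon$. Thus
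\[
p^2=\EE[\Delta f]+\EE[(\proj_t\Delta)(\proj_t\Delta-f)]\lesssim\varepsilon(p+\varepsilon),
\]
which implies $p\lesssim\varepsilon$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Theorems \ref{thm:dec} and \ref{thm:one} give the bound on $\norm{v_1^\pi-\hat v_1^\pi}_2$. By Proposition \ref{prop:id},
\[
|\mV(\pi)-\hat\mV(\pi)|\le\norm{v_1^\pi-\hat v_1^\pi}_2+T\norm{\hat h_1}_\mH\,Q,\qquad Q=\sup_{\norm{h}_\mH\le1}|(\EE_n-\EE)\pi_1h| .
\]
With $\psi_1$ as in \eqref{eq:psi}, $Q=\norm{(\EE_n-\EE)\psi_1}$. Hence $Q\le2$, and $\EE Q\le n^{-1/2}$ by \eqref{eq:var}. By Lemma \ref{lem:tal}, with probability at least $1-e^{-\ell}$,
\[
Q\lesssim\min\{1,\sqrt{\ell/n}+\ell/n\}\lesssim\sqrt{\ell/n}\lesssim\delta_1 .
\]
So $T\norm{\hat h_1}_\mH Q\lesssim T^{3/2}\delta_1$, which is the first summand in \eqref{eq:main}. The total failure probability is at most $(T+1)e^{-\ell}\le\zeta$. Parts (a) and (b) follow from $\sum_tm_t^2\le T^3$, $b_t\lesssim\sqrt{m_t}$ and $r\le r_\mF<1/2$. \qed

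\subsection{Proof of Proposition \ref{prop:ratio}(i)}

By Jensen's inequality,
\[
\norm{\pi_th}_2^2\le\EE\sum_a\pi_t(a\mid S_t)h(W_t,S_t,a)^2\le\norm{\pi_t/\pi_t^b}_\infty\,\EE\sum_a\pi_t^b(a\mid\cdot)\,h(W_t,S_t,a)^2 .
\]
The last expectation equals $\norm{h}_2^2$ for either choice of $\pi_t^b$. For the second choice this uses the independence of $W_t$ and $A_t$ given $(U_t,S_t)$. Finally, $\norm{\pi_t/\pi_t^b}_\infty\ge1$. \qed

\section{Auxiliary Lemmas}\label{app:lemmas}

We use Talagrand's inequality in the following form.

\begin{lemma}[{\citealp[Theorem 2.3]{bousquet}}]\label{lem:tal}
Let $\mK$ be a class of measurable functions, separable in the supremum norm, with $\norm{k}_2\le\sigma$ and $\norm{k}_\infty\le c$ for all $k\in\mK$. Let $Q=\sup_{k\in\mK}|(\EE_n-\EE)k|$. With probability at least $1-e^{-\ell}$,
\[
Q\le\EE Q+\sqrt{2\ell(\sigma^2+4c\,\EE Q)/n}+2c\ell/(3n)\le2\,\EE Q+\sigma\sqrt{2\ell/n}+3c\ell/n .
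\]
\end{lemma}

We also need two elementary facts. For a random vector $V$ in a separable Hilbert space, expanding the square gives
\begin{equation}\label{eq:var}
\EE\norm{(\EE_n-\EE)V}^2\le\EE\norm{V}^2/n .
\end{equation}
Writing $K_\mH$ and $K_\mF$ for the kernels, the reproducing property gives
\begin{equation}\label{eq:psi}
(\pi_th)(W_t,S_t)=\langle h,\psi_t\rangle,\qquad \psi_t=\textstyle\sum_a\pi_t(a\mid S_t)K_{\mH^{(t)}}((W_t,S_t,a),\cdot),\qquad\norm{\psi_t}\le1 .
\end{equation}
Set $\psi_{T+1}=0$.

\begin{lemma}\label{lem:key}
Under Assumption \ref{ass:tech} and \eqref{eq:tune}, for each $t$, the bound \eqref{eq:event} holds with probability at least $1-e^{-\ell}$, with a constant $K$ that does not depend on $\mu$.
\end{lemma}

\begin{proof}
In the direct sum $\mH^{(t)}\oplus\mF^{(t)}\oplus\mH^{(t+1)}\oplus\mathbb R$, let
\[
\xi=\big(K_\mH(X_t,\cdot),\ K_\mF(I_t,\cdot),\ \psi_{t+1},\ R_t\big),\qquad\text{so that }\norm{\xi}\le2 .
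\]
Each $u\in\mB$ equals $\langle w_u,\xi\rangle$ for a vector with $\norm{w_u}^2\le1+2mM_\mH$. For the residual $h^*-Y_t(h)$, this vector is $(h^*,0,-(m-1)h/m,-1/m)$.

Let $\Sigma=\EE[K_\mF(I_t,\cdot)\otimes K_\mF(I_t,\cdot)]$, whose nonzero eigenvalues $\sigma_j$ are those of the kernel. Put
\[
\phi=(\Sigma+\delta^2)^{-1/2}K_\mF(I_t,\cdot),\qquad \tilde f=(\Sigma+\delta^2)^{1/2}f .
\]
Then $f(I_t)=\langle\tilde f,\phi\rangle$ and $\norm{\tilde f}_\mF=|f|$. By Assumption \ref{ass:tech}(3),
\[
\EE\norm{\phi}^2=\sum_j\frac{\sigma_j}{\sigma_j+\delta^2}\le\int_0^\infty\frac{dx}{1+\delta^2x^{2\alpha_\mF}/a}\lesssim\delta^{-1/\alpha_\mF}.
\]
Now $(\EE_n-\EE)[uf]=\langle w_u\otimes\tilde f,\ (\EE_n-\EE)[\xi\otimes\phi]\rangle$. The Cauchy--Schwarz inequality and \eqref{eq:var} give
\begin{equation}\label{eq:mean}
\EE\sup_{u\in\mB}D(u)\lesssim\sqrt m\;\EE\norm{(\EE_n-\EE)[\xi\otimes\phi]}\le\sqrt{\frac{m\,\EE[\norm{\xi}^2\norm{\phi}^2]}{n}}\lesssim\sqrt{\frac{m\,\delta^{-1/\alpha_\mF}}{n}}\lesssim\delta ,
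\end{equation}
where the last step uses $\delta\gtrsim(m/n)^{r_\mF}$.

For $u\in\mB$ and $|f|\le1$, we have $\norm{uf}_2\le b_t$ and $\norm{uf}_\infty\le b_t/\delta$. Apply Lemma \ref{lem:tal} to these products. Both deviation terms are $\lesssim\delta$, because $\delta\gtrsim b_t\sqrt{\ell/n}$ and $b_t\ge1$.
\end{proof}

\section{Additional Results}\label{app:more}

Nothing in this appendix is used in the proof of Theorem \ref{thm:main}.

\subsection{The counterexample: proof of Proposition \ref{prop:ratio}(ii)}

Take $T=1$ and $\Pr(S=j)=2^{-j}$ for $j\ge1$. (To make $S$ continuous, append an independent uniform coordinate that the kernels ignore.) Let $U$ be uniform on $\{0,1\}$ and independent of $S$, and let $W=Z=U$. The action $A\in\{0,1\}$ and the reward are given by
\[
\Pr(A=U\mid U,S=j)=2^{-2^j},\qquad R=2^{-S}UA .
\]
The target policy always plays $1$. Since $\Pr(A=1\mid S)=1/2$, the ratio defined by MQZ equals $2$.

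Give $\mH$, $\mG$ and $\mF$ the kernel $\mathbf 1\{x=x'\}$, so that each is an $\ell^2$ space. Its eigenvalues are the probabilities of the cells $x$, which decay geometrically. The proxies equal the binary variable $U$, so all independence, completeness and regularity conditions hold. The operator $\proj_1$ is the identity, so $\bar\tau_1=\tau_1=L=1$ with no approximation error. Also $\norm{\pi_1h}_\mG\le\norm{h}_\mH$, and $q_1^\pi(w,s,a)=2^{-s}wa$ has $\norm{q_1^\pi}_\mH^2=1/3$. Thus the hypotheses of MQZ hold, and \eqref{eq:mqz} asserts a polynomial rate in $n$.

The problem \eqref{eq:est} separates over cells. With $\kappa=\lambda/\delta^2$, a cell $x$ of empirical frequency $\hat p$ contributes
\[
\frac{\hat p^2}{4\kappa(\hat p+\delta^2)}\,\{h(x)-q_1^\pi(x)\}^2+\lambda\mu\,h(x)^2 .
\]
Hence $0\le\hat h_1\le q_1^\pi$, and $\hat h_1=0$ on empty cells. Let $n=2^{2^j}$. The cell $(w,s,a)=(1,j,1)$ has probability $2^{-j-1}/n$, so it is empty with probability at least $1-2^{-j-1}$. In that case
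\[
\norm{v_1^\pi-\hat v_1^\pi}_2\ge\EE[v_1^\pi-\hat v_1^\pi]\ge2^{-j}\Pr(W=1,S=j)=\frac1{2(\log_2n)^2}.
\]
Since $\norm{\hat h_1}_\mH\le1$, we also have $|(\EE_n-\EE)\hat v_1^\pi|\le Q=O_P(n^{-1/2})$, with $Q$ as in Appendix \ref{app:main}. Along this sequence of sample sizes, both errors are therefore at least of order $(\log n)^{-2}$ with probability tending to one. \qed

\subsection{Restricted function classes}

Appendix D.2 of MQZ treats the hypothesis and test classes as sets of functions bounded by one. So suppose that \eqref{eq:est} runs over subsets of the RKHSs that contain the unit balls, and that Assumption \ref{ass:tech}(1) holds with $h$ and $h^*$ in these subsets.

The only line of the proof that changes is \eqref{eq:test}, because $\varepsilon f$ may no longer be a test function. The function $\delta f$ still is one, since $\norm{\delta f}_\mF\le|f|\le1$. It gives
\[
\EE_n[(\hat h-Y)f]\le J(\hat h)/\delta+\kappa\delta|f|_n^2\lesssim m\delta .
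\]
The rest of Step 3 then holds with $\varepsilon=m\delta$. The sum in \eqref{eq:main} becomes $\sum_tm_t^2\delta_t$, and the tuning in Theorem \ref{thm:main}(a) yields exactly \eqref{eq:mqz}.

\subsection{Tuning at the exact critical radii}

With independent random signs $\epsilon_i$, let $\mR_n(\mK,\delta)=\EE\sup\{|\EE_n[\epsilon k]|:k\in\mK,\ \norm{k}_2\le\delta\}$.\footnote{Definition 6.1 of MQZ prints $\norm{k}_n$ here. We use $\norm{k}_2$, as in the results of \citet[Chapter 14]{wainwright} to which they apply it.} For a star-shaped class bounded by $b$, the inequality $\mR_n(\mK,\delta)\le\delta^2/b$ holds for all $\delta$ at or above the critical radius. We show that \eqref{eq:mqz} holds even if $\bar\delta_t$ is lowered to the largest critical radius of the three classes $\mF_{3M}^{(t)}$, $\boldsymbol\Omega^{(t)}$ and $\boldsymbol\Xi^{(t)}$ of MQZ.

\paragraph{Any upper bound on the radii can replace $(m_t/n)^{r_\mF}$ in \eqref{eq:tune}.}
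That term was used only in \eqref{eq:mean}. The first class contains the unit ball $\mF_1$ of $\mF$. The second, with the reward included in the response as their proof requires, contains $\Omega=\{uf:u\text{ a residual},\ f\in\mF_1\}$. So $\mR_n(\mF_1,\delta)\lesssim\delta^2$ and $\mR_n(\Omega,\delta)\lesssim\delta^2/b_t$.

If $u$ is a residual and $|f|\le1$, then $\delta uf/b_t$ lies in $\Omega$ and has $\mL^2$ norm at most $\delta$. By symmetrization, the residuals contribute at most $2b_t\mR_n(\Omega,\delta)/\delta\lesssim\delta$ to the left side of \eqref{eq:mean}. The two unit balls contribute at most
\[
2\,\EE\norm{\EE_n[\epsilon\,\xi\otimes\phi]}\le\frac4n\,\EE\Big(\sum_i\norm{\phi_i}^2\Big)^{1/2}\le4\sqrt2\,\EE\norm{\EE_n[\epsilon\phi]}\le4\sqrt2\,\frac{\mR_n(\mF_1,\delta)}{\delta}\lesssim\delta .
\]
The second step is the Khinchin--Kahane inequality $(\sum_i\norm{x_i}^2)^{1/2}\le\sqrt2\,\EE\norm{\sum_i\epsilon_ix_i}$ for vectors in a Hilbert space \citep{lo}; compare \citet{mendelson}. The third uses $\norm{\EE_n[\epsilon\phi]}=\sup_{|f|\le1}|\EE_n[\epsilon f]|$. Thus \eqref{eq:mean} still holds.

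\paragraph{The radii are small enough for Theorem \ref{thm:main}(a).}
As in Appendix D.3 of MQZ, suppose that the three kernels are bounded with polynomial decay, and that the $\mH$-norm of a solution is at most a constant times the $\mG$-norm of its response. Put $\alpha=\min\{\alpha_\mH,\alpha_\mG,\alpha_\mF\}$. Their three classes lie in $\rho\mK$, where $\rho\asymp\sqrt{m_t}$ and
\[
\mK=\{\langle w,\chi\rangle\langle w',\chi'\rangle:\norm{w},\norm{w'}\le1\}.
\]
Here $\chi$ stacks $1$, $R_t$ and the kernel features of $\mH^{(t)}$ and $\mG^{(t+1)}$, and $\chi'=K_\mF(I_t,\cdot)$.

Let $\chi_0$ and $\chi_0'$ keep the leading $d=\lceil n^{1/(2\alpha+1)}\rceil$ eigen-directions of each kernel. The remainder is $(\chi-\chi_0)\otimes\chi'+\chi_0\otimes(\chi'-\chi_0')$. It changes each member of $\mK$ by $O(d^{-\alpha})=O(n^{-r})$ in $\mL^2$. By \eqref{eq:var}, it changes the Rademacher average by $O(\sqrt{d^{1-2\alpha}/n})=O(n^{-2r})$.

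The truncated products are Lipschitz in $O(d)$ bounded parameters. They therefore have a $1/n$-net in the supremum norm of size $N$, with $\log N\lesssim d\log n$. For $N$ uniformly bounded functions with $\mL^2$ norms at most $\sigma$, Bernstein's inequality and a union bound give $\EE\max|\EE_n[\epsilon k]|\lesssim\sigma\sqrt{\log(2N)/n}+\log(2N)/n$. With $\theta=n^{-r}\sqrt{\log n}$, it follows that
\[
\mR_n(\mK,\delta)\lesssim\delta\theta+\theta^2,\qquad\text{and hence}\qquad\mR_n(\rho\mK,\delta)\lesssim\delta\theta+\rho\theta^2 .
\]
The class $\rho\mK$ is bounded by $O(\rho)$, so all three critical radii are $O(\rho\theta)=O(\sqrt{m_t}\,n^{-r}\sqrt{\log n})$, as required.

\end{document}
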